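# The Power-Law Spectrum of Stationary Adaptive Networks with Binary Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the decay exponent of the singular values of the connectivity that a dense adaptive jump-Markov network builds in equilibrium. The edges are binary and the node rates are strictly positive. For nondegenerate edge rates and any stationary solution of the kinetic equation, the $k$-th singular value of the limiting kernel is $k^{-1/\rho+o(1)}$, where $\rho$ is the zero of a pressure function. The exponent is not universal: its possible values are exactly the interval $(1/2,2)$. For independently and symmetrically flipping binary nodes, with a total edge rate that depends only on whether the endpoints agree, we compute $\rho$ by continuing the solution of the Ising chain to a non-integer number of sites. If the feedback of the edges on the nodes is weak, or more generally if the finite system equilibrates, the $n$-node connectivity matrix has $n^{\rho/2+o(1)}$ singular values above $\sqrt n\log^3 n$.

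---

An adaptive network stores the past of its nodes in its edges. In the model of MacLaurin [13], each node jumps between finitely many states at a rate set by its neighbourhood, and each edge jumps at a rate set by its two endpoints. In the large size limit, the probability that an edge is present is a function of the entire trajectories of its endpoints. It is pointed out in [13] that this is also a way of generating random graphs. We ask how many dimensions these graphs have. Once the network has reached equilibrium, how many singular values of its connectivity matrix stand above the noise level $\sqrt n$?

Limit theorems for dense co-evolving networks are available in several settings [4, 6, 8, 9, 13]. In some solvable cases the limiting kernel has finite rank. This is so for the stationary kernel under the presynaptic rule of [13], and for the one-way model of Baldassarri, Braunsteins, den Hollander and Mandjes [2]. Athreya, den Hollander and Röllin [1] use the edge rule of our main example, but their nodes flip so quickly that the node states homogenise. The influence of past node states on a single snapshot was studied in [3]. For a prescribed kernel, Koltchinskii and Giné [12] proved convergence of the sampled spectrum, and Chakrabarty, Chakraborty and Hazra [7] described the outliers when the rank is finite. We know of no earlier determination of the spectral decay that the adaptive dynamics itself produces.

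For binary edges and positive node rates, we find that a bounded stretch of history contributes singular values of size at most $k^{-2+o(1)}$. However, old history is stored multiplied by a survival factor that depends on recent history. For generic edge rates, these products accumulate and change the exponent. Reading a spectral exponent off a self-similarity follows Kigami and Lapidus [11], and expressing an exponent as the zero of a pressure follows Bowen [5]. The exact computation uses Kaufman's spinor method [10], applied to what is known in physics as a quantum transfer matrix [15]. The comparison with independent nodes in Section 3.3 is a long-time version of the coupling in [13].

### 0.1 Notation

Let $I_n=\{1,\dots,n\}$ and let $\Gamma$ be a finite set with at least two elements. Let $\mathcal D$ and $\mathcal D_t$ be the spaces of càdlàg $\Gamma$-valued paths on $[0,\infty)$ and $[0,t]$. Write $(\theta_tz)_s=z_{t+s}$, and let $\#z$ be the number of jumps of $z\in\mathcal D_t$. The reference measure $\Lambda_t$ on $\mathcal D_t$ is counting measure on the sequence of visited states times Lebesgue measure on the ordered jump times. For integer $t$, let $G_t(b)$ be the set of paths with at most $b$ jumps in each of $(0,1],\dots,(t-1,t]$. The space $\mathcal Y=\mathcal P(\{0,1\}\times\Gamma)$ carries the $\ell^1$ norm. Positive constants $c,C$ may change from line to line.

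For a kernel $F$, let $F[\nu,\nu']:L^2(\nu')\to L^2(\nu)$ be the integral operator, and put $F[\nu]=F[\nu,\nu]$. For a compact operator $A$ with singular values $s_1\ge s_2\ge\dots$, put
$$N(\epsilon;A)=\#\{k:s_k(A)>\epsilon\},\qquad \|A\|_p^p=\sum_k s_k(A)^p .$$
We use the following standard facts; for (S4) see [14].

- **(S1)** $N(\epsilon+\epsilon';A+A')\le N(\epsilon;A)+N(\epsilon';A')$, and $N(\epsilon;A)\le\epsilon^{-p}\|A\|_p^p$.
- **(S2)** $s_k(UAV)\le\|U\|\|V\|s_k(A)$. In particular, if $\nu_1\le a\nu$ and $\nu_1'\le a\nu'$, then $s_k(F[\nu_1,\nu_1'])\le a\,s_k(F[\nu,\nu'])$.
- **(S3)** The singular values of $A\otimes A'$ are the products $s_k(A)s_{k'}(A')$.
- **(S4)** For $p\le1$, the map $A\mapsto\|A\|_p^p$ is subadditive, and $\|U^*DU\|_p\le\|D\|\,\|U^*U\|_p$.
- **(S5)** If $|F|\le1$ and $\nu$ has mass at most one, then restricting both variables to a set $G$ moves each singular value of $F[\nu]$ by at most $2\nu(G^c)^{1/2}$.

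## 1 Model Outline

We take the model of [13] with edge space $\{0,1\}$. We omit the node positions, which enter that model only through the initial condition. Node $j$ has state $\sigma^j_t\in\Gamma$. For $j\neq k$, the edge $J^{jk}_t$ jumps from $a$ to $1-a$ at rate $l_{a\mapsto1-a}(\sigma_t^j,\sigma_t^k)$, and $J^{jj}_t=0$. Node $j$ jumps from $\alpha$ to $\beta$ at rate $f_{\alpha\mapsto\beta}(\hat\mu^{n,j}_t)$, where
$$\hat\mu^{n,j}_t(a,\zeta)=n^{-1}\sum_{k\in I_n}\mathbf 1\{J^{jk}_t=a,\ \sigma^k_t=\zeta\}.$$
Write $\lambda=l_{0\mapsto1}$ and $\kappa=l_{0\mapsto1}+l_{1\mapsto0}$. Let $\underline\kappa$ and $\bar\kappa$ be the minimum and maximum of $\kappa$.

**Hypothesis 1.1.** The functions $f_{\alpha\mapsto\beta}:\mathcal Y\to[\underline f,\bar f]$ are $L$-Lipschitz, $\underline f>0$ and $\underline\kappa>0$. Either (**A**) the edge rates are symmetric and $J^{jk}=J^{kj}$, or (**B**) all ordered pairs have independent clocks.

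This hypothesis is in force throughout. The next one holds for generic edge rates.

**Hypothesis 1.2.** The ratio $\lambda/\kappa$ is not constant, and $\kappa(\alpha,\beta)$ is not of the form $a(\alpha)+a'(\beta)$.

The *history* of a path $\sigma$ at time $t$ is $H_t\sigma=(\sigma_{(t-s)-})_{s\ge0}\in\mathcal D$, and we call $s$ the age. A path with a finite starting time is extended backwards by its initial value. For histories $z,y$, define
$$K_t(z,y)=\exp\Big(-\int_0^t\kappa(z_s,y_s)\,ds\Big),\qquad W_t(z,y)=\int_0^t\lambda(z_s,y_s)K_s(z,y)\,ds,\qquad W=W_\infty .$$
Thus $W(z,y)\in[0,1]$ is the probability that an edge driven by the histories $z,y$ is present. It is the infinite-horizon form of the map $\Psi$ in [13, Lemma 2.1]. It satisfies
$$W(z,y)=W_t(z,y)+K_t(z,y)\,W(\theta_tz,\theta_ty).\tag{1.1}$$
For $\mu\in\mathcal P(\mathcal D)$, define $\psi_\mu(z)\in\mathcal Y$ by
$$\psi_\mu(z)(1,\zeta)=\int_{\{y_0=\zeta\}}W(z,y)\,d\mu(y),\qquad \psi_\mu(z)(0,\zeta)=\int_{\{y_0=\zeta\}}\big(1-W(z,y)\big)\,d\mu(y).$$
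We call $\mu$ a *stationary law* if it is the law of $H_0\sigma$ for a stationary process $(\sigma_t)_{t\in\mathbb R}$ with jump intensities $f_{\alpha\mapsto\beta}(\psi_\mu(H_t\sigma))$. This is the stationary form of the kinetic equation of [13].

### 1.1 Main Results

Given a stationary law $\mu$, define the pressure
$$P(p)=\limsup_{t\to\infty,\ t\in\mathbb N}\ t^{-1}\log\|K_t[\mu]\|_p^p,\qquad p>1/2 .$$
The first result places no restriction on the strength $L$ of the feedback.

**Theorem 1.3.** Stationary laws exist. Let $\mu$ be any one of them.

(a) Under Hypothesis 1.2, $P$ has a unique zero $\rho$. It lies in $(1/2,2)$, and
$$s_k(W[\mu])=k^{-1/\rho+o(1)}\qquad\text{as }k\to\infty .$$

(b) If Hypothesis 1.2 fails, then $s_k(W[\mu])=O(k^{-2+\delta})$ for every $\delta>0$.

In the simplest model of homophily, the exponent can be computed.

**Theorem 1.4.** Let $\Gamma=\{\pm1\}$ and $f\equiv\gamma$. Suppose that Hypothesis 1.2 holds and that $\kappa(\alpha,\beta)$ depends only on $\alpha\beta$. Put $\eta=(\bar\kappa-\underline\kappa)/2$, and define $\chi(u)\in(0,1]$ by
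$$\chi(u)+\chi(u)^{-1}=\frac{\gamma^2+\eta^2+u^2}{\gamma\eta}.$$
Then $\rho$ is the unique solution in $(1/2,1)$ of
$$\frac2\pi\int_0^\infty\log\frac{1+\chi(u)^\rho}{(1+\chi(u))^\rho}\,du=\rho\,\underline\kappa .\tag{1.2}$$
When $\gamma=\eta$, this equation reduces to
$$\rho\,\sin\frac{\pi}{2\rho}=1-\underline\kappa/\bar\kappa .\tag{1.3}$$

For example, $\underline\kappa=7$, $\bar\kappa=10$ and $\gamma=3/2$ give $s_k=k^{-5/3+o(1)}$.

**Theorem 1.5.** Every $\rho\in(1/2,2)$ is the exponent of some symmetric model with $L=0$ that satisfies Hypothesis 1.2.

For the finite network we need the system to have settled at $\mu$ by the observation time $t_n$. No rate of convergence is required.

**Hypothesis 1.6.** We have $t_n/\log n\to\infty$, and for every $R>0$,
$$\max_{j\in I_n}\ \sup_{t_n-R\log n\le t\le t_n}\big\|\hat\mu^{n,j}_{t-}-\psi_\mu(H_t\sigma^j)\big\|\to0\quad\text{in probability.}$$

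**Theorem 1.7.** Suppose that Hypothesis 1.2 holds, and that Hypothesis 1.6 holds for a stationary law $\mu$ with exponent $\rho$. For any deterministic $\tau_n\in[\sqrt n\log^3n,\ n]$,
$$1+N(\tau_n;J_{t_n})=(n/\tau_n)^\rho\,n^{o(1)},$$
where $o(1)$ tends to zero in probability. In particular, $J_{t_n}$ has $n^{\rho/2+o(1)}$ singular values above $\sqrt n\log^3n$.

**Theorem 1.8.** Suppose that $2L(1+2\bar\kappa/\underline\kappa)<\underline f$. Then there is a stationary law for which Hypothesis 1.6 holds for all initial conditions and all $t_n$ with $t_n/\log n\to\infty$.

Under weak feedback, Theorem 1.7 therefore applies to the invariant distribution of the $n$-node system. For strong feedback, Hypothesis 1.6 remains an assumption.

## 2 The Stationary Kinetic Limit

We begin by showing that the memory of a node fades exponentially.

**Lemma 2.1.** For all histories,
$$|W(z,y)-W(z',y')|\le\bar\kappa\int_0^\infty e^{-\underline\kappa s}\,\mathbf 1\{(z_s,y_s)\ne(z'_s,y'_s)\}\,ds.\tag{2.1}$$
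Furthermore, a stationary law exists.

*Proof.* The function $w(s)=W(\theta_sz,\theta_sy)$ solves $-\dot w=\lambda-\kappa w$ along $(z,y)$. Let $w',\lambda',\kappa'$ be the corresponding functions along $(z',y')$. The difference $v=w-w'$ is bounded and solves $-\dot v=-\kappa v+r$, where
$$r=(\lambda-\lambda')(1-w')-\big((\kappa-\lambda)-(\kappa'-\lambda')\big)w' .$$
We have $|r|\le\bar\kappa$, and $r=0$ where the two pairs agree. Integration gives (2.1).

Let $\mathcal C$ be the set of laws of stationary càdlàg processes whose total jump intensity is at most $|\Gamma|\bar f$. It is convex and weakly compact. To an element of $\mathcal C$ with history law $\mu$, assign the set of elements of $\mathcal C$ with intensities $f_{\alpha\mapsto\beta}(\psi_\mu(H_t\sigma))$.

This set is defined by a martingale problem, so it is convex. By (2.1), the functions $\psi_\mu$ are equicontinuous and depend continuously on the element of $\mathcal C$. Since stationary processes have no fixed jump times, the martingale identities pass to weak limits, and the assignment has closed graph. The set is nonempty: run a process with these intensities from a constant past, and take a limit point of the time averages of its law. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

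Fix a stationary law $\mu$, and let $\mu_t$ be its marginal on $\mathcal D_t$. For the rest of this section, $t$ is an integer.

**Lemma 2.2.** For integers $t,b\ge1$ the following hold, with constants independent of $t$ and $b$.

(i) The density $q_t=d\mu_t/d\Lambda_t$ satisfies $|\log q_t(z)|\le C(t+\#z)$.

(ii) Cut a history into its recent part $z\in\mathcal D_t$ and its older part $w\in\mathcal D$. On $\{z\in G_t(b)\}$,
$$\mu(dz,dw)=e^{O(b)}\,\mathbf 1\{z_t=w_0\}\,\mu_t(dz)\,\mu(dw).$$

(iii) $\mu(G_t(b)^c)\le tC^b/b!$.

*Proof.* The older part $w$ has law $\mu$. Given $w$, the recent part has a density $q_t(z\mid w)$ on $\{z_t=w_0\}$. This is the product of the intensities of its jumps, times the exponential of minus the integrated total intensity. The intensities lie in $[\underline f,\bar f]$, which also gives $\mu(w_0=\alpha)\ge c$ for every $\alpha$. This proves (i).

By (2.1), changing $w$ while keeping $w_0$ changes the intensities at age $s$ by at most $Ce^{-\underline\kappa(t-s)}$. On $G_t(b)$, it therefore changes $\log q_t(z\mid w)$ by at most $Cb$. Averaging over $w$ proves (ii).

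Finally, the jumps are dominated by a Poisson process of rate $|\Gamma|\bar f$, which proves (iii). ∎

At spectral scale $e^{-x}$ we use the cutoff $b(x)=\lceil x/\sqrt{\log x}\rceil$. It satisfies $b(x)=o(x)$. For every fixed $C$ and all large $x$, part (iii) gives
$$\mu\big(G_t(b(x))^c\big)\le e^{-Cx}\qquad\text{whenever } t\le Cx.\tag{2.2}$$

### 2.1 One Unit of Time

**Lemma 2.3.** Let $a\ge1$ and $\nu(dz)=a^{\#z}\Lambda_1(dz)$. Then $\|K_1[\nu]\|_p$ and $\|W_1[\nu]\|_p$ are finite for every $p>1/2$.

*Proof.* We may take $p\le1$. Let $c_0$ bound the operator norms of the matrices $\kappa$ and $\lambda$. Let $\Delta_r=\{0<s_1<\dots<s_r<1\}$, and let $(e_\alpha)$ be the standard basis of $\mathbb R^\Gamma$. Define $\Phi(z)\in\bigoplus_{r\ge0}L^2(\Delta_r;(\mathbb R^\Gamma)^{\otimes r})$ by
$$\Phi(z)_r(s_1,\dots,s_r)=c_0^{r/2}\,e_{z_{s_1}}\otimes\dots\otimes e_{z_{s_r}} .$$
Expanding the exponential shows that $K_1$ and $W_1$ both have the form $\langle\Phi(z),D\Phi(y)\rangle$ with $\|D\|\le1$. On the $r$-th summand, $D$ is $(-\kappa/c_0)^{\otimes r}$ for $K_1$. For $W_1$ it is $(-\kappa/c_0)^{\otimes(r-1)}\otimes(\lambda/c_0)$ when $r\geq1$, and zero when $r=0$. By (S4), it suffices to treat the kernel
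$$S(z,y)=\langle\Phi(z),\Phi(y)\rangle=\exp\Big(c_0\int_0^1\mathbf 1\{z_s=y_s\}\,ds\Big).$$

Index the Haar basis of $L^2[0,1]$ by the dyadic intervals $I$, together with a symbol $*$ for the constant function, and set $|*|=1$. Let $\xi_{I,\alpha}(z)$ be the Haar coefficients of $s\mapsto\mathbf 1\{z_s=\alpha\}$. Then $\xi_{I,\alpha}^2\le|I|$. For $I\ne*$, the coefficient vanishes unless $z$ jumps inside $I$. By Parseval's identity,
$$S(z,y)=\sum_{\mathbf r}u_{\mathbf r}(z)u_{\mathbf r}(y),\qquad u_{\mathbf r}=\prod_{I,\alpha}\frac{(\sqrt{c_0}\,\xi_{I,\alpha})^{r_{I,\alpha}}}{\sqrt{r_{I,\alpha}!}},$$
where $\mathbf r$ runs over the finitely supported multi-indices.

Let $\mathcal M(\mathbf r)$ be the set of minimal dyadic intervals among those that carry a nonzero exponent. These intervals are disjoint. The measure $\nu$ is finite, and after normalisation its jump times form a homogeneous Poisson process. Hence
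$$\|u_{\mathbf r}\|^2_{L^2(\nu)}\le C\prod_{I\in\mathcal M(\mathbf r)}C|I|\ \prod_{I,\alpha}\frac{(c_0|I|)^{r_{I,\alpha}}}{r_{I,\alpha}!}.$$

Raise this bound to the power $p$, and sum over the $\mathbf r$ with $\mathcal M(\mathbf r)=\mathcal M$. The exponents on an interval $I\in\mathcal M$ are not all zero, so they contribute at most $C|I|^p$. Any other dyadic interval $I'$ with a nonzero exponent contains a member of $\mathcal M$, and summing over its exponents gives at most $1+C|I'|^p$. The product of these factors over the ancestors of any one interval is bounded, and $*$ contributes a constant. By (S4),
$$\|S[\nu]\|_p^p\le\sum_{\mathbf r}\|u_{\mathbf r}\|^{2p}\le C\sum_{\mathcal M}\prod_{I\in\mathcal M}C|I|^{2p}\le C\exp\Big(C\sum_{i\ge0}2^{i(1-2p)}\Big)<\infty .\qquad∎$$

**Lemma 2.4.** For $p>1/2$, every $\|K_t[\mu]\|_p$ is finite. On $(1/2,\infty)$, the pressure is finite, continuous and strictly decreasing, and $P(2)<0$. Under Hypothesis 1.2, $P(p)\to\infty$ as $p\downarrow1/2$.

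*Proof.* Cutting paths into unit pieces identifies $K_t$ with the restriction of $K_1^{\otimes t}$ to sequences of pieces whose endpoints match. Lemmas 2.2(i) and 2.3, with (S2) and (S3), give $\|K_t[\mu]\|_p\le C_p^t$.

We also have $e^{-\bar\kappa t}\le s_1(K_t[\mu])\le\|K_t[\mu]\|_2\le e^{-\underline\kappa t}$. Hence $P$ is finite, $P(2)\le-2\underline\kappa$, and $P(p+h)\le P(p)-h\underline\kappa$ for $h>0$. As a limit superior of convex functions, $P$ is convex, and so it is continuous.

Let $A\subset\mathcal D_1$ be a set of paths that begin and end at $\alpha$, and let $B$ be a set of paths that begin and end at $\beta$. Suppose that $q_t\ge ca^t$ on all concatenations of $t$ paths from $A$, and likewise for $B$. Restricting the rows and the columns to these concatenations gives
$$P(p)\ge\log\big\|aK_1[\Lambda_1|_A,\Lambda_1|_B]\big\|_p^p .\tag{2.3}$$

Under Hypothesis 1.2, there are states with
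$$\Delta=\kappa(\alpha,\beta)-\kappa(\alpha',\beta)-\kappa(\alpha,\beta')+\kappa(\alpha',\beta')\ne0 .$$
Let $A$ consist of the paths that jump from $\alpha$ to $\alpha'$ at some $u\in(0,\frac12)$, and jump back during $(\frac12,1)$. Define $B$ in the same way from $\beta,\beta'$, with first jump at $v$. Lemma 2.2(i) supplies $a>0$.

The operator in (2.3) is a tensor product over the two half-intervals, and its second factor is nonzero. Up to multiplication by functions of $u$ and of $v$ that are bounded above and below, the first factor has kernel
$$e^{-\Delta\min(u,v)}=1-\Delta\int_0^{\min(u,v)}e^{-\Delta s}\,ds .$$
As a quadratic form, the integral dominates $c\min(u,v)$, whose eigenvalues are of order $k^{-2}$. The constant term has rank one. So the operator in (2.3) has $s_k\ge ck^{-2}$, and $P(p)\ge\log\sum_k(ck^{-2})^p$. This diverges as $p\downarrow1/2$. ∎

### 2.2 The Spectral Exponent

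We now prove Theorem 1.3. Under Hypothesis 1.2, Lemma 2.4 gives a unique zero $\rho\in(1/2,2)$. The assertion in (a) is equivalent to $N(e^{-x};W[\mu])=e^{\rho x+o(x)}$.

*Upper bound.* Fix $p>1/2$ with $P(p)<0$, so that $\sup_t\|K_t[\mu]\|_p<\infty$. Put $T=\lceil2x/\underline\kappa\rceil$ and $b=b(x)$. By (1.1),
$$W(z,y)=\sum_{t=0}^{T-1}K_t(z,y)\,W_1(\theta_tz,\theta_ty)+O(e^{-2x}).$$
Drop the error term and restrict both variables to $G_T(b)$. By (2.2) and (S5), this moves the singular values by at most $e^{-x}/2$ when $x$ is large.

By Lemma 2.2(ii) and (S2), the singular values of the $t$-th restricted summand are at most $e^{Cb}$ times those of $K_t[\mu]\otimes W_1[\mu]$. Thus (S1) and Lemma 2.3 give
$$N(e^{-x};W[\mu])\le T\,\big(2Te^{x+Cb}\big)^p\,\|W_1[\mu]\|_p^p\,\sup_t\|K_t[\mu]\|_p^p=e^{px+o(x)} .$$
Letting $p\downarrow\rho$ proves the upper bound in (a).

If $\kappa(\alpha,\beta)=a(\alpha)+a'(\beta)$, then $K_t$ has rank one. In that case $P(p)<0$ for every $p>1/2$, and the same bound applies. If $\lambda/\kappa$ is constant, then so is $W$. This proves (b).

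*Lower bound.* Fix $0<p'<\rho$. There are arbitrarily large $x$ for which some $t$ satisfies
$$N(e^{-x};K_t[\mu])\ge e^{p'x}.\tag{2.4}$$
Indeed, otherwise $\sup_t\|K_t[\mu]\|_p<\infty$ for all $p>p'$, which contradicts $P>0$ on $(1/2,\rho)$.

Fix such a pair $(x,t)$ with $x$ large, and put $b=b(x)$. Note that $t\le x/\underline\kappa$. Restrict $K_t$ to $G_t(b)$, and split it into $|\Gamma|^4$ blocks according to $(z_0,z_t,y_0,y_t)$. By (2.2), (S5) and (S1), one block $K^\circ=K_t[\mu_t|_A,\mu_t|_B]$ satisfies
$$N(ce^{-x};K^\circ)\ge ce^{p'x}.$$
Here $A,B\subset G_t(b)$. The paths in $A$ run from $\alpha$ to $\alpha'$, and those in $B$ run from $\beta$ to $\beta'$. Let $A',B'\subset\mathcal D_1$ be the sets of paths with at most one jump that run from $\alpha'$ to $\alpha$ and from $\beta'$ to $\beta$. The operator $K'=K_1[\mu_1|_{A'},\mu_1|_{B'}]$ has norm at least $c$.

Write $\mathcal D^\alpha=\{w\in\mathcal D:w_0=\alpha\}$. The kernel $W$ is not almost everywhere constant on $\mathcal D^\alpha\times\mathcal D^\beta$. To see this, note that with positive probability the two histories move almost at once to any prescribed pair of states and remain there for a long time. Then $W$ is close to the value of $\lambda/\kappa$ at that pair.

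It follows that there are unit vectors $g\in L^2(\mu|_{\mathcal D^\alpha})$ and $g'\in L^2(\mu|_{\mathcal D^\beta})$ with
$$\langle g,1\rangle\langle g',1\rangle=0,\qquad|\langle g,Wg'\rangle|\ge c .$$
Otherwise this block of $W$ would annihilate the functions of mean zero and have only constants in its range, so it would be constant. The value of $c$ can be taken uniform over the finitely many pairs $(\alpha,\beta)$.

For $r\ge1$, restrict the rows of $W$ to the concatenations $(A\times A')^r\times\mathcal D^\alpha$, and restrict the columns to $(B\times B')^r\times\mathcal D^\beta$. By $2r$ applications of Lemma 2.2(ii), $\mu$ dominates $e^{-Cbr}$ times the product measure on each of these sets. For the product measures, (1.1) reads
$$W=W_{r(t+1)}\otimes1+(K^\circ\otimes K')^{\otimes r}\otimes W,$$
where $1$ denotes the constant kernel.

Test the last factor against $g$ and $g'$. The first term vanishes, and the second becomes a multiple of $(K^\circ\otimes K')^{\otimes r}$ with coefficient at least $c$ in modulus. By (S2) and (S3),
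$$N\big(e^{-r(x+Cb)};W[\mu]\big)\ge(ce^{p'x})^r\qquad\text{for all }r\ge1,$$
with $c,C$ independent of $x,t,r$. Since $N$ is monotone,
$$\liminf_{v\to\infty}\frac{\log N(e^{-v};W[\mu])}{v}\ge\frac{p'x+\log c}{x+Cb(x)} .$$
Let $x\to\infty$ along (2.4), and then let $p'\uparrow\rho$. ∎

### 2.3 Two Node States

We next prove Theorem 1.4. Here $\mu$ is the law of the stationary chain that flips at rate $\gamma$. Replacing $y$ by $-y$ if necessary, we have $K_t=e^{-\underline\kappa t}Q$, where
$$Q(z,y)=\exp\Big(-2\eta\int_0^t\mathbf 1\{z_s\ne y_s\}\,ds\Big).$$
For integer $p$, the trace of $Q^p$ is, up to normalisation, the partition function of a transverse-field Ising ring with $p$ sites. We need this trace for $p\in(1/2,1]$.

Put $\phi_p(x)=\log(1+x^p)-p\log(1+x)$. This function is nondecreasing on $[0,1]$, lies there between $0$ and $x^p$, and satisfies $\phi_p(1/x)=\phi_p(x)$.

*Discretisation.* Let $h=t/m$. Define $Q_m$ by replacing the integral in $Q$ with its Riemann sum at $h,2h,\dots,mh$. The sampled chain has law proportional to $\exp(a_1\sum_j z_{jh}z_{(j+1)h})$, where $\tanh a_1=e^{-2\gamma h}$. Put $\tanh a_2=e^{-2\eta h}$. With $X_j,Y_j,Z_j$ the Pauli matrices, define
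$$V_1=\exp\Big(a_1\sum_{j<m}Z_jZ_{j+1}\Big),\qquad V_2=\exp\Big(a_2\sum_{j\le m}X_j\Big),\qquad V=V_2^{1/2}V_1V_2^{1/2}.$$
The kernel $Q_m$ is proportional to $V_2$, and $Q_m[\mu]$ has trace one. Its nonzero eigenvalues are therefore those of $V/\operatorname{tr}V$.

*Diagonalisation.* We follow [10]. The matrices $c_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $c_{2j}=X_1\cdots X_{j-1}Y_j$ anticommute, square to the identity and generate the full matrix algebra. Moreover $X_j=ic_{2j-1}c_{2j}$ and $Z_jZ_{j+1}=ic_{2j}c_{2j+1}$.

For $k=1,2$, conjugation by $V_k$ acts on the span of the $c_j$ by a matrix $\mathsf R_k$ made of the blocks
$$\begin{pmatrix}\cosh2a_k&i\sinh2a_k\\-i\sinh2a_k&\cosh2a_k\end{pmatrix}.$$
In $\mathsf R_2$ the blocks occupy the pairs $(2j-1,2j)$. In $\mathsf R_1$ they occupy the pairs $(2j,2j+1)$, and the coordinates $1$ and $2m$ are fixed.

Thus $V$ acts by $\mathsf R=\mathsf R_2^{1/2}\mathsf R_1\mathsf R_2^{1/2}$, which is positive definite and complex orthogonal. So $-i\log\mathsf R$ is real and antisymmetric. A real orthogonal change of generators $c\mapsto c'$ puts $\mathsf R$ into $2\times2$ blocks with eigenvalues $e^{\pm\epsilon_j}$.

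The matrices $V$ and $\prod_j\exp(\frac i2\epsilon_jc'_{2j-1}c'_{2j})$ induce the same conjugation, so they are proportional. The eigenvalues of $V$ are hence proportional to $\exp(\frac12\sum_j\pm\epsilon_j)$, with each choice of signs occurring once. We obtain
$$\log\|Q_m[\mu]\|_p^p=\sum_j\phi_p(e^{-\epsilon_j})=\tfrac12\operatorname{tr}\phi_p(\mathsf R).$$

Insert in $\mathsf R_1$ the missing block on the pair $(2m,1)$. This is a Hermitian perturbation of $\mathsf R$ of rank two. The total variation of $\phi_p$ is at most $2$, so by interlacing the trace changes by at most $4$.

The perturbed matrix is block circulant. For $q\in2\pi\mathbb Z/m$ modulo $2\pi$, its $2\times2$ symbol has eigenvalues $\chi_m(q)^{\pm1}$, where $\chi_m\le1$ and
$$\frac{\chi_m+\chi_m^{-1}}2=\cosh2a_1\cosh2a_2-\sinh2a_1\sinh2a_2\cos q=\frac{\cosh2\gamma h\,\cosh2\eta h-\cos q}{\sinh2\gamma h\,\sinh2\eta h}.$$
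Therefore, with an error bounded uniformly in $m$ and $t$,
$$\log\|Q_m[\mu]\|_p^p=\sum_{-m/2<j\le m/2}\phi_p\big(\chi_m(2\pi j/m)\big)+O(1).\tag{2.5}$$

*Passage to the limit.* Fix $t$ and let $m\to\infty$. Then $\chi_m(2\pi j/m)\to\chi(\pi j/t)$. Since $1-\cos q\ge cq^2$ on $[-\pi,\pi]$, we also have $\chi_m(2\pi j/m)\le C_t/(1+j^2)$. So the sum in (2.5) converges, by dominated convergence.

On the other side, $Q_m\to Q$ in Hilbert–Schmidt norm. Applying (2.5) at some $p'\in(1/2,p)$ gives $s_k(Q_m[\mu])\le C_tk^{-1/p'}$, uniformly in $m$. Hence $\|Q_m[\mu]\|_p\to\|Q[\mu]\|_p$. Since $\phi_p(\chi(u))$ is nonincreasing in $|u|$,
$$\log\|Q[\mu]\|_p^p=\sum_{j\in\mathbb Z}\phi_p\big(\chi(\pi j/t)\big)+O(1)=\frac{2t}\pi\int_0^\infty\phi_p(\chi(u))\,du+O(1).$$
We conclude that $P(p)=\frac2\pi\int_0^\infty\phi_p(\chi(u))\,du-p\underline\kappa$. In particular $P(1)=-\underline\kappa<0$, so $\rho<1$ and (1.2) follows.

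If $\gamma=\eta$, substitute $u=2\gamma\sinh v$, so that $\chi=e^{-2v}$. Expanding the logarithm and using the partial fraction expansion of the cosecant,
$$\frac2\pi\int_0^\infty\log(1+\chi^p)\,du=\frac{2\gamma}\pi\sum_{k\ge1}\frac{(-1)^{k-1}4p}{4p^2k^2-1}=\frac{2\gamma}{\sin(\pi/2p)}-\frac{4\gamma p}\pi .$$
Hence $P(p)=2\gamma/\sin(\pi/2p)-p\bar\kappa$. Since $2\gamma=\bar\kappa-\underline\kappa$, this gives (1.3). ∎

### 2.4 The Range of the Exponent

We prove Theorem 1.5. Let $\mathsf H$ be a symmetric Hadamard matrix of order $d$, a power of two. Add a zero row and a zero column indexed by $0$, and let $\Gamma=\{0,\dots,d\}$. Take $\kappa=2+\mathsf H$ and $\lambda=1/2$. Let $f_{\alpha\mapsto0}=\gamma$, and let $f_{\alpha\mapsto\beta}=\gamma/d$ for $\beta\ne0$. Hypothesis 1.2 holds, and we write $\rho_d(\gamma)$ for the exponent. The theorem follows from the next three claims and the intermediate value theorem.

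*First, $\rho_d(1)\to2$ as $d\to\infty$.* For $\alpha\neq0$, let $A_\alpha$ be the set of unit paths $0\to\alpha\to0$ with one jump in $(0,\frac14)$ and one in $(\frac34,1)$. Then (2.3) applies with $A=B=\bigcup_\alpha A_\alpha$ and $a=e^{-2}/d$.

On $A_\alpha\times A_\beta$ we have $K_1=e^{-2}(\cosh\ell-\mathsf H_{\alpha\beta}\sinh\ell)$, where $\ell\ge1/2$ is the overlap of the two excursions. Compress to the normalised indicators of the sets $A_\alpha$. This gives the matrix $(c_1-c_2\mathsf H_{\alpha\beta})$, with $c_2>0$ independent of $d$. It has $d-1$ singular values of size at least $c_2\sqrt d$. Thus $P(p)\ge\log\big((d-1)(c/\sqrt d)^p\big)$, which is positive for any fixed $p<2$ and large $d$.

*Second, $\rho_d(\gamma)\to1/2$ as $\gamma\to0$.* Fix $p\in(1/2,1]$, and choose $t$ with $|\Gamma|^2e^{-p\underline\kappa t}<1$. Let $\nu^\gamma=\sum_\alpha\mu_t(\,\cdot\mid z_t=\alpha)$. The Markov property, (S2) and (S3) give $tP(p)\le\log\|K_t[\nu^\gamma]\|_p^p$.

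For $\gamma\le1$ we have $\nu^\gamma\le\Lambda_t$. As $\gamma\to0$, the density of $\nu^\gamma$ tends to the indicator of the constant paths. So the singular values are dominated by those of $K_t[\Lambda_t]$, and they converge to those of the matrix $(e^{-t\kappa(\alpha,\beta)})$. By dominated convergence and the choice of $t$, we get $P(p)<0$ for small $\gamma$.

*Third, $\rho_d$ is continuous.* Let $\gamma,\gamma'$ lie in a compact subset of $(0,\infty)$, with $|\gamma-\gamma'|\le\delta$. Replace $W$ by $W_T$ with $T=\lceil4x/\underline\kappa\rceil$, and restrict to paths with at most $Cx$ jumps. For a suitable $C$, this moves the singular values by $O(e^{-4x})$ under either law. On the remaining paths, the two densities differ by a factor $e^{O(\delta x)}$. By (S2) and Theorem 1.3, the two exponents differ by $O(\delta)$. ∎

## 3 The Finite Network

We construct the system from Poisson processes of unit intensity.

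- Node $j$ has a process $\Pi^j$ on $\mathbb R\times\Gamma\times[0,\bar f]$. At a point $(t,\beta,u)$, a node in state $\alpha\ne\beta$ moves to $\beta$ if $u\le f_{\alpha\mapsto\beta}(\hat\mu^{n,j}_{t-})$.
- Edge $(j,k)$ has a process $\Pi^{jk}$ on $\mathbb R\times[0,\bar\kappa]$. At a point $(t,u)$, the edge is set to $1$ if $u\le\lambda$, and to $0$ if $\lambda<u\le\kappa$. The rates are evaluated at the current states of its endpoints.

These processes are independent, except that $\Pi^{jk}=\Pi^{kj}$ in case (**A**). Call a node point with $u\le\underline f$, or an edge point with $u\le\underline\kappa$, a *reset*. The value of a variable after a reset does not depend on its value before.

### 3.1 $n$-dimensional Approximation

Fix $R\ge10/\underline\kappa$ and put $T=\lceil R\log n\rceil$. Translate time so that $[t_n-T,t_n]$ becomes $[0,T]$. When a path on this window is an argument of a kernel or of $\mu_T$, we identify it with its history at time $T$.

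Let $\bar W$ be the conditional expectation of $W$, under $\mu\otimes\mu$, given both histories up to age $T-1$. Choose a version with $W_{T-1}\le\bar W\le W_{T-1}+K_{T-1}$ everywhere. Then
$$0\le\bar W\le1,\qquad|\bar W-W|\le Cn^{-10},\qquad s_k(\bar W[\mu])\le s_k(W[\mu]).$$
Define the matrix $M$ by $M_{jk}=\bar W(\sigma^j,\sigma^k)\mathbf 1\{j\ne k\}$.

Divide the window into cells of length $n^{-5}$. Let $\mathcal U_n$ be the event that

- every edge has a reset in $[0,T/2]$;
- every $\Pi^j$ has at most $\log^2n$ points in the window;
- no cell contains two points, counting all the processes together.

The first condition fails with probability at most $n^{-3}$, the second with probability $n^{-\omega(1)}$, and the third with probability $O(T/n)$. So $\mathbb P(\mathcal U_n)\to1$.

Let $\mathcal Z$ be the set of window paths with at most $\log^2n$ jumps, all at grid times. Then $|\mathcal Z|\le e^{C\log^3n}$. On $\mathcal U_n$, let $[\sigma^j]\in\mathcal Z$ be the path obtained by rounding the jump times of $\sigma^j$ up to the grid.

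For window paths $\omega,\omega'$, let $F_t^{jk}(\omega,\omega')$ be the state of an edge that starts at $0$, is driven by $\Pi^{jk}$, and has endpoints following $\omega$ and $\omega'$. Its mean is $W_t(H_t\omega,H_t\omega')$. On $\mathcal U_n$,
$$J^{jk}_t=F^{jk}_t(\sigma^j,\sigma^k)\qquad\text{for } T/2\le t\le T.\tag{3.1}$$
Rounding either path does not change the right side, because no edge point shares a cell with a node point.

**Lemma 3.1.** With probability tending to one, $\|J_T-M\|\le3\sqrt n\log^2n$.

*Proof.* Fix $(\omega^j)\in\mathcal Z^n$. Let $X$ be the matrix with zero diagonal and entries $F^{jk}_T(\omega^j,\omega^k)-W_T(\omega^j,\omega^k)$. For unit vectors $v,v'$, Hoeffding's inequality gives $\mathbb P(|\langle v,Xv'\rangle|>u)\le2e^{-u^2}$.

The unit sphere has a $\frac14$-net of at most $9^n$ points, and $\|X\|$ is at most twice the maximum of $|\langle v,Xv'\rangle|$ over this net. Take $u=\sqrt n\log^2n$. Since $|\mathcal Z|^n81^ne^{-u^2}\to0$, with probability tending to one we have $\|X\|\le2u$ for all choices of $(\omega^j)$ at once.

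Apply this with $\omega^j=[\sigma^j]$. By (3.1) and (2.1), the matrices $X$ and $J_T-M$ differ by $O(n^{-4})$ in each entry. ∎

### 3.2 Comparison with Independent Paths

We now prove Theorem 1.7. The node paths are dependent, so we enclose each of them between two random sets that depend only on its own Poisson process.

Choose $\delta_n\to0$ so slowly that, with probability tending to one, the discrepancy in Hypothesis 1.6 is at most $\delta_n$ throughout the window. Call this event $\mathcal V_n$. For a window path $\omega$ and $\beta\neq\omega_{t-}$, define
$$g^\pm_\beta(t,\omega)=f_{\omega_{t-}\mapsto\beta}\big(\psi_\mu(H_t\omega)\big)\pm C\big(\delta_n+e^{-\underline\kappa t}\big),$$
truncated to $[\underline f,\bar f]$. By (2.1), $C$ can be chosen so that on $\mathcal V_n$ the intensities of every node lie between $g^-$ and $g^+$. The same then holds for the stationary process, whatever its past before the window.

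Call $\omega$ *allowed* for node $j$ if both of the following hold:

- each of its jumps, to $\beta$ at time $t$, occurs at a point $(t,\beta,u)\in\Pi^j$ with $u\le g^+_\beta(t,\omega)$;
- every other point $(t,\beta,u)$ in the window with $\beta\ne\omega_{t-}$ has $u>g^-_\beta(t,\omega)$.

Call $\omega$ *forced* if the same conditions hold with $g^+$ and $g^-$ exchanged. On $\mathcal V_n$, the path $\sigma^j$ is allowed. By induction over the points of $\Pi^j$, there is at most one forced path from each initial state. The same induction shows that, on $\mathcal V_n$, a forced path that starts from $\sigma^j_0$ equals $\sigma^j$.

Let $G$ be the set of paths in $G_T(b(\log n))$ with at most $R'\log n$ jumps. For a large constant $R'$, Poisson domination gives $\mu_T(G^c)\le n^{-4}$ and $\mathbb P(\sigma^j\notin G)\le n^{-4}$ for large $n$.

**Lemma 3.2.** Uniformly on $G$, the mean measures of the allowed paths and of the forced paths both have density $n^{o(1)}$ with respect to $\mu_T$.

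*Proof.* Let $\omega$ jump to $\beta_i$ at the times $t_i$. By the multivariate Mecke formula, the two densities with respect to $\Lambda_T$ are
$$\prod_ig^\pm_{\beta_i}(t_i,\omega)\,\exp\Big(-\int_0^T\sum_{\beta\ne\omega_{t-}}g^\mp_\beta(t,\omega)\,dt\Big).$$
Every conditional density $q_T(\omega\mid w)$ lies between them. On $G$, the logarithm of their ratio is $O(\delta_n\log n+b(\log n))=o(\log n)$. Finally, $q_T$ is an average of these conditional densities, multiplied by a factor in $[c,1]$. ∎

*Proof of Theorem 1.7.* Put $\epsilon=\tau_n/n$, so that $n^{-1/2}\le\epsilon\le1$.

*Upper bound.* Fix $p\in(\rho,2)$. By Theorem 1.3, $\|\bar W[\mu]\|_p\le C$. Take a singular value decomposition $(s_i,u_i,v_i)$ of $\bar W[\mu]$. Define $u_i$ everywhere by $s_iu_i(z)=\int\bar W(z,y)v_i(y)\,d\mu(y)$, and define $v_i$ everywhere in the same way. Put
$$B(z,y)=\sum_{s_i>\epsilon}s_iu_i(z)v_i(y),\qquad E=\bar W-B .$$
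Then $B$ has rank at most $C\epsilon^{-p}$, and $\|E[\mu]\|_2^2\le C\epsilon^{2-p}$. Bessel's inequality gives $\sum_is_i^2u_i(z)^2\le1$, and likewise for the $v_i$. Hence $|B|\le1/\epsilon\le\sqrt n$.

The matrix $M$ is thus the sum of a matrix of rank at most $C\epsilon^{-p}$, a diagonal matrix of norm at most $\sqrt n$, and the off-diagonal matrix with entries $E(\sigma^j,\sigma^k)$. By Lemma 3.1 and (S1), with probability tending to one,
$$N(\tau_n;J_T)\le C\epsilon^{-p}+4\tau_n^{-2}\sum_{j\ne k}E(\sigma^j,\sigma^k)^2 .$$

With probability tending to one, every $\sigma^j$ is allowed and lies in $G$. On that event, bound the $(j,k)$ term by the sum of $E(\omega,\omega')^2$ over all $\omega,\omega'\in G$ that are allowed for $j$ and $k$ respectively. Since $\Pi^j$ and $\Pi^k$ are independent, Lemma 3.2 shows that this sum has mean at most $n^{o(1)}\epsilon^{2-p}$. Markov's inequality now gives $N(\tau_n;J_T)\le n^{o(1)}\epsilon^{-p}$ with probability tending to one. Let $p\downarrow\rho$.

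*Lower bound.* Condition on the system up to the start of the window. At least $n/|\Gamma|$ nodes share some state $\alpha$. Let $\nu=\mu_T(\,\cdot\mid G\cap\{\omega_0=\alpha\})$.

By Lemma 3.2, the sub-probability law of the forced path from $\alpha$ dominates $\pi_n\nu$ for some $\pi_n=n^{-o(1)}$. Using auxiliary randomness, we may therefore retain each of these nodes independently with probability $\pi_n$, in such a way that the retained nodes have independent forced paths of law $\nu$. For a suitable deterministic $m=n^{1-o(1)}$, at least $2m$ nodes are retained with probability tending to one.

Call the first $2m$ of these paths $z^1,\dots,z^m,y^1,\dots,y^m$. On $\mathcal V_n$, the matrix $M'=(\bar W(z^i,y^j))_{i,j\le m}$ is a submatrix of $M$.

Consider the marginal of $\mu_T(\,\cdot\cap\{\omega_0=\alpha\})$ on the ages up to $T-1$. By Lemma 2.2, it dominates $n^{-o(1)}\mu_{T-1}$ on $G_{T-1}(b(\log n))$. Hence (S2) and (S5) give, uniformly in $k$,
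$$s_k(\bar W[\nu])\ge n^{-o(1)}s_k(W[\mu])-O(n^{-2}).$$
Fix $\delta\in(0,1/2)$, and let $k=N(n^\delta\epsilon;W[\mu])$, which is at most $n$. If $k\geq1$, then $s:=s_k(\bar W[\nu])\ge n^{\delta-o(1)}\epsilon$, and so $ms^2\ge n^{2\delta-o(1)}$.

We use the matrix Chernoff bound [16, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $k\times k$ matrices have norm at most $a$, and that their means sum to at least $vI$. Then their sum is at least $vI/2$, except with probability $ke^{-v/(8a)}$.

Define $U:L^2(\nu)\to\mathbb R^m$ by $(Ug)_i=\int\bar W(z^i,y)g(y)\,d\nu(y)$. The operator $U^*U$ is a sum of $m$ independent positive operators of norm at most one, each with mean $\bar W[\nu]^*\bar W[\nu]$. Compressing to the top $k$ eigenvectors of this mean gives $s_k(U)^2\ge ms^2/2$, except with probability $ke^{-ms^2/8}$.

Given the $z^i$, the matrix $M'M'^{\mathsf T}$ is a sum of $m$ independent positive matrices of norm at most $m$, each with mean $UU^*$. A second application gives $s_k(M')\ge ms/2$, except with probability $ke^{-ms^2/16}$.

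Thus $s_k(M)\ge n^{\delta-o(1)}\tau_n$ with probability tending to one. By Lemma 3.1, $N(\tau_n;J_T)\ge k$, and this is trivially true if $k=0$. Theorem 1.3 gives $1+k\ge c_\delta(n^\delta\epsilon)^{-(\rho-\delta)}$. Letting $\delta\downarrow0$ completes the proof. ∎

### 3.3 Coupling of Systems

It remains to prove Theorem 1.8. Consider two nodes that are driven by the same Poisson process but see different fields $h,h'\in\mathcal Y$. If they disagree, resets bring them together at rate $|\Gamma|\underline f$. If they agree, they separate at rate at most $|\Gamma|L\|h-h'\|$.

*A stationary solution driven by one Poisson process $\Pi$.* Let $\sigma^{(0)}$ be constant. Given $\sigma^{(r)}$, with history law $\mu^{(r)}$, let $\sigma^{(r+1)}$ be driven by $\Pi$ in the field $\psi_{\mu^{(r)}}(H_t\sigma^{(r)})$. The resets make this well defined on all of $\mathbb R$, and the iterates are jointly stationary.

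Put $d_r=\mathbb P(\sigma_0^{(r+1)}\ne\sigma_0^{(r)})$. By (2.1), the fields that drive these two processes differ in mean by at most $2(1+2\bar\kappa/\underline\kappa)d_{r-1}$. In stationarity, meetings balance separations. Hence
$$\underline f\,d_r\le2L(1+2\bar\kappa/\underline\kappa)\,d_{r-1},$$
and $d_r$ decays geometrically.

The paths jump only at points of $\Pi$. By the Borel–Cantelli lemma at rational times, they stabilise on every compact interval. By (2.1) the fields converge as well. Almost surely no mark $u$ equals the limiting threshold. So the limit $\tilde\sigma$ is driven by $\Pi$ in the field $\psi_\mu(H_t\tilde\sigma)$, where $\mu$ is its own history law. Thus $\mu$ is a stationary law.

*Contraction.* Let $\tilde\sigma^j$ be this solution built from $\Pi^j$. Let $\tilde J^{jk}$ be the stationary edge driven by $\Pi^{jk}$, with endpoints $\tilde\sigma^j$ and $\tilde\sigma^k$. Given $\tilde\sigma^j$, the pairs $(\tilde J^{jk}_t,\tilde\sigma^k_t)$ with $k\ne j$ are independent with law $\psi_\mu(H_t\tilde\sigma^j)$. Their empirical measure is therefore within $Cn^{-1/2}$ of this law in mean.

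Put
$$D_t=n^{-1}\sum_j\mathbb P(\sigma^j_t\ne\tilde\sigma^j_t),\qquad D'_t=n^{-2}\sum_{j\neq k}\mathbb P(J^{jk}_t\ne\tilde J^{jk}_t).$$
While their endpoints agree, two edges cannot separate, and they meet at every reset. Therefore
$$\frac{dD}{dt}\le-|\Gamma|\underline fD+|\Gamma|L\big(2D+2D'+Cn^{-1/2}\big),\qquad\frac{dD'}{dt}\le-\underline\kappa D'+2\bar\kappa D .$$
The matrix of this system has nonnegative off-diagonal entries. The assumption on $L$ makes its trace negative and its determinant positive. Hence, throughout the window,
$$D+D'\le C\big(n^{-1/2}+e^{-c(t_n-T)}\big)\le Cn^{-1/2}.$$
Integrating the separation rate shows that the expected fraction of nodes that disagree at some time in the window is $O(n^{-1/2}\log n)$.

*Uniformity in $j$ and $t$.* Fix $j$, a path $\omega\in\mathcal Z$ and a grid time $t^\circ\in[T/3,T]$. The pairs
$$\big(F^{jk}_{t^\circ}(\omega,\tilde\sigma^k),\ \tilde\sigma^k_{t^\circ}\big),\qquad k\ne j,$$
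are independent. Their common law is within $2e^{-\underline\kappa t^\circ}$ of $\psi_\mu(H_{t^\circ}\omega)$. By Hoeffding's inequality, their empirical measure is within $n^{-1/4}$ of $\psi_\mu(H_{t^\circ}\omega)$, except with probability $Ce^{-c\sqrt n}$. There are $e^{O(\log^3n)}$ triples $(j,\omega,t^\circ)$. So with probability tending to one, the estimate holds for all of them.

Now let $t\in(T/2,T]$. Let $t^\circ$ be the last grid time not after $t$, and take $\omega=[\sigma^j]$. On $\mathcal U_n$, by (3.1), the displayed pair equals $(J^{jk}_{t-},\sigma^k_{t-})$, with two kinds of exception. The first is a node $k$ that disagrees with $\tilde\sigma^k$ somewhere in the window. The second is the one index, if any, whose node or edge has a point in the current cell. The fraction of exceptions tends to zero in probability, uniformly in $j$ and $t$.

By (2.1), $\|\psi_\mu(H_{t^\circ}\omega)-\psi_\mu(H_t\sigma^j)\|=O(n^{-4})$. The discrepancy in Hypothesis 1.6 thus tends to zero in probability, uniformly over $j$ and $t\in(T/2,T]$. Since $R$ can be taken arbitrarily large, Theorem 1.8 follows. ∎
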